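\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{Spare Channels versus Reallocations in Dynamic Windows Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In dynamic Windows Scheduling, clients arrive and depart online, and a client of laxity $w$ has to transmit once in every $w$ consecutive slots. Moving a client to another channel costs one unit, and may stretch its laxity on that occasion. For laxities that are powers of $2$, Farach-Colton, Leal, Mosteiro and Thraves obtained $3/2$ reallocations per event using logarithmically many spare channels, that is, channels beyond the current optimum.

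We determine how far deterministic online algorithms can improve on this. For laxities that are powers of $2$ and $k\ge2$ spare channels, the optimal amortized number of reallocations per event is $1/2+\Theta(2^{-k})$. Reaching $1/2$ takes exactly $\log_2(w_{\max}/w_{\min})$ spare channels in the worst case. For the objective function of those authors, which adds amortized reallocations to the channel ratio, the constant term $5/2$ in their bound can be brought arbitrarily close to $3/2$, but not below. For arbitrary laxities, which they left open, we show that the cost is at least twice as high. At load $H$, even $O(1+H^{\alpha})$ spare channels with $\alpha<1/4$ require one reallocation per event.
\end{abstract}

\keywords{Reallocation Algorithms, Windows Scheduling, Lower Bounds, Dynamic Bin Packing}

\section{Introduction}

This paper is about the Windows Scheduling problem (WS)~\cite{BL,BLT}. Clients share slotted channels, each of which carries one transmission per slot. A client of laxity $w$ may not stay silent for $w$ consecutive slots, so it takes up at least a $1/w$ fraction of a channel. The sum $H$ of these fractions is the load, and at least $\lceil H\rceil$ channels are needed.

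When clients depart, they leave holes, and the number of channels can follow the current load only if the remaining clients are moved. Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT} introduced the model in which each such reallocation has unit cost. Their algorithm, Classified Reallocation, handles laxities that are powers of $2$. It makes at most $3r/2$ reallocations in $r$ events, and with $n$ active clients it uses at most\footnote{Here $\log$ is to base $2$, and $\lceil\lceil n\rceil\rceil$ is $n$ rounded up to a power of $2$.}
\[
\OPT+1+\log\bigl(\min\{w_{\max},\lceil\lceil n\rceil\rceil\}/w_{\min}\bigr)
\]
channels. They also proposed a single objective function, the amortized number of reallocations plus the ratio of channels to $\lceil H\rceil$, and bounded it by $5/2$ plus a logarithmic term divided by $\lceil H\rceil$. They proved no lower bound, and they left arbitrary laxities open.

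We ask which of these terms are necessary. If every laxity has channels of its own, one move per departure suffices, which is at most $1/2$ per event. The price is one partly filled channel per laxity. An algorithm with fewer spare channels has to mix laxities, and our main result measures what mixing costs. For powers of $2$ and $k\ge 2$ spare channels, the best deterministic algorithm makes $1/2+\Theta(2^{-k})$ reallocations per event. So the logarithmic term is not needed at any rate above $1/2$, and it is needed at $1/2$. For arbitrary laxities the cost of mixing does not fade in this way: with logarithmically many spare channels, a deterministic algorithm needs at least one reallocation per event.

Section~\ref{relwork} reviews earlier work, Section~\ref{model} fixes the model, and Section~\ref{results} states the results. The algorithm is in Section~\ref{chained} and the two lower bounds are in Sections~\ref{powers} and~\ref{arbitrary}. Section~\ref{objective} applies them to the objective function.

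\section{Related Work}
\label{relwork}

Without departures or reallocations, $H+O(\ln H)$ channels suffice offline~\cite{BL}. Online, Bar-Noy, Ladner and Tamir~\cite{BLT} proved an upper bound of $H+O(\sqrt H)$ and a lower bound of $H+\Omega(\ln H)$. From these papers we borrow broadcast trees and the rounding of laxities to the form $x2^j$. Chan and Wong~\cite{CW} allowed departures and compared against peak load.

The closest work is~\cite{FLMT} and its sequel by Halper, Mosteiro, Rossikova and Wong~\cite{HMRW}. The sequel shows that Preemptive Reallocation, another algorithm of~\cite{FLMT}, has unbounded amortized cost, and it then studies a cost of $1/w$ per move. Its negative results on reallocation cost concern particular algorithms, whereas ours hold for all deterministic ones.

For powers of $2$, WS is related to OVSF code assignment~\cite{EJM}, where subtrees of one binary tree are allocated and may be moved. Keeping the subtrees sorted by size can cost one move per size class~\cite{EJM}. Fori\v{s}ek et al.~\cite{FKK} relax the order and obtain a constant amortized cost, without optimizing the constant. Their layout is compact, so it is implicit in their work that the logarithmic term of~\cite{FLMT} can be removed at \emph{some} constant rate. Our algorithm also starts from the sorted layout. What it adds is the optimal dependence of the rate on $k$.

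In fully dynamic bin packing with general sizes, the best asymptotic ratio with constantly many moves per event is about $1.3871$~\cite{FFR,GGKW}. Mellou, Molinaro and Zhou~\cite{MMZ} study a small number $\alpha$ of migrations per item, and obtain a ratio of order $1/\alpha$. These results concern multiplicative ratios and do not price an additive number of bins. Finally, Fetik~\cite{Fetik} recently showed that one channel can serve any clients with laxities at least $w$ and load $1-O(\log^3 w/w)$. Mixing large laxities therefore wastes little. Section~\ref{arbitrary} uses only that it wastes something.

\section{Model}
\label{model}

An input is a sequence of \defn{rounds}. In each round one client arrives or departs, and departures are not announced. A client has a positive integer \defn{laxity} $w$ and \defn{load} $1/w$. After each event, the algorithm assigns the active clients to channels. The assignment must be \defn{feasible}: each channel must admit an infinite schedule, with one transmission per slot, in which each of its clients transmits in every $w$ consecutive slots. In particular a channel has load at most $1$. A \defn{reallocation} occurs when a client has different channels in two consecutive rounds. All algorithms are online and deterministic.

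The algorithms of~\cite{FLMT} change slots instantly, and~\cite{HMRW} makes this convention explicit: rescheduling within a channel is free, and a laxity may be stretched when the client is moved. We adopt it. Our lower bounds also hold if laxities are never stretched and clients may change channel between any two transmissions. Indeed, an adversary that waits long enough after an event sees either arbitrarily many reallocations, or a long stretch with none. In such a stretch the vector of times since the last transmissions repeats, so the stretch defines a feasible assignment.

Let $H_r$ be the total load after round $r$, let $B_r$ be the number of nonempty channels, and let $R_r$ be the number of reallocations so far. Let $\OPT_r$ be the least number of channels in a feasible assignment. For powers of $2$ we have $\OPT_r=\lceil H_r\rceil$. An algorithm uses $k$ \defn{spare channels} if $B_r\le\OPT_r+k$ in every round. Its \defn{rate} on a class of inputs is $\limsup_{r\to\infty}\sup R_r/r$, where the supremum is over the class. The next definition captures bounds on the objective function of~\cite{FLMT}.

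\begin{definition}
An algorithm has \defn{guarantee} $(v,K)$ on a class of inputs if, in every round with $H_r>0$,
\[
\frac{R_r}{r}+\frac{B_r}{\lceil H_r\rceil}\le v+\frac{K}{\lceil H_r\rceil}.
\]
Let $v_2(K)$ be the infimum of the achievable $v$ when laxities are powers of $2$, and let $v_{\mathrm{all}}(K)$ be the infimum for arbitrary laxities.
\end{definition}

The lower bounds use some more terms. The \defn{waste} of a nonempty channel is $1$ minus its load, so the total waste is $B_r-H_r$. The \defn{moved load} in a period is the sum, over its reallocations, of the load of the client reallocated. A channel that is empty after a round is discarded, and any later use of it counts as a new channel.

A \defn{block} is an adaptive strategy for the adversary that starts and ends with an empty system, and lasts a positive and bounded number of rounds. It \defn{forces rate} $c$ under a condition if every play in which the condition holds throughout has at least $c$ reallocations per round on average. Since a block can be repeated, an algorithm that always meets the condition has rate at least $c$.

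\section{Our Contributions}
\label{results}

All statements refer to deterministic online algorithms in the model above.

\begin{itemize}
\item For powers of $2$ and every integer $k\ge2$, the optimal rate with $k$ spare channels lies between
\[
\frac12+2^{-k-10}\qquad\text{and}\qquad\frac12+\frac1{2^{k-1}-1}
\]
(Theorem~\ref{thm:chained} and Corollary~\ref{cor:powers}). In particular, two spare channels already give the rate $3/2$ of Classified Reallocation.

\item For powers of $2$ with $w_{\max}/w_{\min}\le2^d$, where $d\ge1$, rate $1/2$ is achievable with $d$ spare channels and not with $d-1$ (Corollary~\ref{cor:powers}).

\item For arbitrary laxities, the rate is at least $1$ if the number of spare channels is polylogarithmic in the number of clients, or $O(1+H_r^\alpha)$ with $\alpha<1/4$, or $O(w_{\max}^\alpha)$ with $\alpha<1$ (Corollary~\ref{cor:primes}). The last exponent is sharp, since $w_{\max}$ spare channels allow rate $1/2$.

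\item As $K\to\infty$, the optimal value of the objective function satisfies
\begin{align*}
\Omega(2^{-K}/K^3)&\le v_2(K)-3/2\le O(2^{-K}),\\
\Omega\bigl((K\log K)^{-3}\bigr)&\le v_{\mathrm{all}}(K)-3/2\le O(\log K/K)
\end{align*}
(Theorem~\ref{thm:objective}). The limit is $3/2$ in both cases. It is approached exponentially fast for powers of $2$ and only polynomially fast in general.
\end{itemize}

We do not know whether the lower bound of $1$ for arbitrary laxities is attained. Our adversaries are adaptive, so randomized algorithms against oblivious adversaries also remain open.

\section{Chained Reallocation}
\label{chained}

\parhead{Dedicated Channels}
The baseline keeps separate channels for each laxity $w$. Each holds up to $w$ clients, and at most one is not full. A hole in a full channel is filled from that one, if it exists. There is at most one move per departure, so $R_r\le r/2$. With $\ell$ distinct laxities the total waste is below $\ell$, so $B_r\le\lceil H_r\rceil+\ell-1$. This is Classified Reallocation without its big channel, the variant simulated in~\cite{FLMT}.

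\parhead{Chains}
To use fewer channels, we let laxities share a line if they are far apart. A client with a small laxity then has to make room only once in many events of the larger laxities.

Fix an integer $L\ge1$. Clients of laxity $1$ get a channel each. For $j\ge1$, \defn{class} $j$ consists of the clients of laxity $2^j$. There are $L$ copies of the half-line $[0,\infty)$, and the $i$-th holds the classes $i,i+L,i+2L,\dots$ from right to left. Each interval $[t,t+1)$ with integer $t$ is a channel. A client of class $j$ occupies a \defn{cell} $[t2^{-j},(t+1)2^{-j})$ with integer $t$. A cell is a node at depth $j$ of the channel's broadcast tree~\cite{BL}, that is, a residue class of slots modulo $2^j$. Disjoint cells of a channel have disjoint slots.

Class $j$ fills a segment $[a_j,z_j)$ of consecutive cells, and initially $a_j=z_j=2^{-j}$. The gap to its left is measured by the integer
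\[
g_j=2^{j+L}(a_j-z_{j+L}),
\]
which is initially $2^L-1$. To \defn{shift} a class is to translate its segment by one cell. This takes one move, from one end to the other, or none if the class is empty. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Chained Reallocation, upon an event in class $j$.}
\label{alg}
\DontPrintSemicolon
\eIf{a client arrives}{
  place it in the cell starting at $z_j$, and increase $z_j$ by $2^{-j}$\;
}{
  unless the vacated cell is the last of the segment, move the last client into it\;
  decrease $z_j$ by $2^{-j}$\;
}
\For{$i=j-L,\ j-2L,\dots$ as long as $i\ge1$}{
  \lIf{$g_i=-1$}{shift class $i$ to the right}
  \lIf{$g_i=2^{L+1}-1$}{shift class $i$ to the left}
}
\end{algorithm}

\begin{theorem}
\label{thm:chained}
For laxities that are powers of $2$, Chained Reallocation satisfies, in every round,
\[
R_r\le\frac r2+\frac r{2^L-1}\qquad\text{and}\qquad B_r\le\lceil H_r\rceil+L+1.
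\]
For arbitrary laxities and any integer $q\ge1$, the same bound on $R_r$ can be achieved with $B_r\le(1+1/q)H_r+q(L+2)+2$.
\end{theorem}

\begin{proof}
An event or a shift in class $j+L$ changes $g_j$ by $1$, and a shift of class $j$ resets $g_j$ to $2^L-1$. Hence $0\le g_j\le2^{L+1}-2$ after every round, so the segments are disjoint. Moreover, each shift of class $j$ is preceded by at least $2^L$ events or shifts in class $j+L$ since the previous shift, or since the start. The total number $S$ of shifts thus satisfies $2^LS\le r+S$. Every other move is caused by a departure of its own, and at most $r/2$ rounds are departures. This bounds $R_r$.

The gap to the left of class $j$ is shorter than $2^{1-j}$, so all gaps together are shorter than $2$. Each half-line wastes less than one further channel at its right end. Hence $B_r<H_r+L+2$.

For arbitrary laxities, give dedicated channels to those below $2q$. Round every other laxity down to $x2^j$ with $q\le x<2q$ and $j\ge1$. This multiplies the load by at most $1+1/q$. For each $x$, run a copy of the algorithm in which $x$ consecutive unit intervals share one channel in round-robin order. This copy exceeds its rounded load by at most $2/x+L$ channels. Summing over $x$ gives the claim.
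\qed\end{proof}

\section{Lower Bound for Powers of Two}
\label{powers}

The adversary first fills the system and then removes the classes one by one, heaviest clients first. Removal costs about one move per client whatever the algorithm does. Any move of a client before its class's turn is an extra cost. To avoid such moves, the algorithm must place almost every arrival in a channel that will end up filled by the same class. The adversary makes $L$ such channels start at the same time, and there are not enough spare channels to keep them all nearly empty.

\begin{theorem}
\label{thm:powers}
Let $L\ge2$ be an integer, and let $N=O(L^32^L)$ be the least power of $2$ with $N\ge4$ and $N\ge570L^22^L\log N$. There is a block with laxities $N,2N,\dots,2^{L-1}N$ and load at most $N$ that forces rate $1/2+2^{-L-8}$ whenever the total waste is at most $L-3/4$.
\end{theorem}

\begin{proof}
In this proof, class $j$ consists of the clients of laxity $2^jN$, for $0\le j<L$.

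The \emph{arrival phase} proceeds in cycles. In a cycle, for $j=0,\dots,L-1$ in turn, clients of class $j$ arrive until some channel $b$ receives its $(N/4)$-th arrival of class $j$. Here we count all clients of class $j$ whose first channel was $b$, including those from earlier cycles and those moved since. The pair $(b,j)$ then becomes \defn{marked}. No pair is marked twice. The phase stops, possibly within a cycle, as soon as the load exceeds $N-1$. Let $T$ be the number of complete cycles and $V_j$ the load of class $j$. The number of clients is $n=N\sum_j2^jV_j$.

The \emph{departure phase} has stages $0,\dots,L-1$. In stage $j$ the clients of class $j$ depart one by one, each from a channel of largest load among those that hold a client of class $j$.

We start with the unavoidable cost of a stage, using an elementary potential argument that holds for any laxities.

\begin{lemma}
\label{lem:potential}
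Let $0\le u\le1$. Consider consecutive departures, each of which leaves load at least $u$ in its channel. If the total load is $H$ before them and $B$ channels are used after them, the moved load is at least $u(H-B)$.
\end{lemma}
\begin{proof}
The sum over all channels of $\min\{u,\text{load}\}$ starts at $uH$ or more and ends at $uB$ or less. The departures do not change it, and a reallocation lowers it by at most the load moved.
\qed\end{proof}

\begin{lemma}
\label{lem:stage}
The moved load in stage $j$ is at least $V_j-4L\log N$.
\end{lemma}
\begin{proof}
While class $j$ has load $V>1$, consider the next departures, of half of its clients rounded down. Let $d\le V/2$ be their load. Before each of them, the class occupies at least $V/2$ channels, one of which has waste at most $2L/V$. Put $u=1-2L/V-1/N$. By Lemma~\ref{lem:potential}, or trivially if $u<0$, the moved load is at least $ud-L\ge d-d/N-2L$. After at most $\log N$ such halvings the load of the class is at most $1$. The total is therefore at least $V_j-2-2L\log N$.
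\qed\end{proof}

Let $\mu_j$ be the moved load of clients of classes $j,\dots,L-1$ before stage $j$. Thus $\mu_0$ is the moved load of the arrival phase, and $\mu_L=0$. Define
\[
e_j=\mu_j+\mu_{j+1}+L,\qquad Z=\sum_{j<L}2^je_j,
\]
and let $R$ be the number of reallocations in the block. The next lemma shows that $Z$ is paid on top of one move per client.

\begin{lemma}
\label{lem:excess}
$(R-n)/N\ge Z/3-5L2^L\log N$.
\end{lemma}
\begin{proof}
A reallocation of a client of class $i$ contributes $2^i$ times its load to $R/N$. If it occurs in stage $j\le i$, it is counted in $\mu_h$ for $j<h\le i$, and $2^i=2^j+\sum_{j<h\le i}2^{h-1}$. If it occurs in the arrival phase, it is counted in $\mu_h$ for $0\le h\le i$, and $2^i\ge\sum_{0\le h\le i}2^{h-1}$. Put $P=\sum_h2^h\mu_h$. Lemma~\ref{lem:stage} gives
\[
\frac RN\ge\sum_j2^j(V_j-4L\log N)+\frac P2\ge\frac nN+\frac P2-4L2^L\log N.
\]
Finally, $Z\le3P/2+L2^L$.
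\qed\end{proof}

It remains to show that $Z$ is large. A channel in use at the end of the arrival phase has \defn{type} $j$ if it is discarded in stage $j$. A client of class $j$ is a \defn{resident} if it is not reallocated in the arrival phase and its channel has type $j$. The \defn{deficit} of a channel of type $j$ is $1$ minus the load of its residents. These notions depend on the whole play and are used only in the analysis.

\begin{lemma}
\label{lem:residents}
The non-residents of class $j$ have total load at most $e_j$, and the channels of type $j$ have total deficit at most $2e_j$.
\end{lemma}
\begin{proof}
Let $S_j$ be the set of channels of type at least $j$, and let $U_j=\sum_{i\ge j}V_i$. These channels are all in use when stage $j$ starts. A client of class at least $j$ that is not reallocated before stage $j$ stays in a channel of $S_j$ from its arrival until then. Such clients have load at least $U_j-\mu_j$. Hence
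\[
U_j-\mu_j\le|S_j|\le U_j+L,
\]
and at the end of the arrival phase the classes below $j$ have load at most $\mu_j+L$ in $S_j$.

A non-resident of class $j$ either is reallocated before stage $j$, or sits in $S_{j+1}$ at the end of the arrival phase. This gives the first bound. There are $|S_j|-|S_{j+1}|\le V_j+e_j$ channels of type $j$, and their residents have load at least $V_j-e_j$. This gives the second.
\qed\end{proof}

\begin{lemma}
\label{lem:cycles}
$V_j\le T+1+2e_j$ for every $j$, and $T\le16Z$.
\end{lemma}
\begin{proof}
At most $T+1$ channels are marked for class $j$. In any other channel of type $j$, the residents have load at most $1/4$, which is at most a third of the deficit. By Lemma~\ref{lem:residents}, $V_j\le T+1+2e_j/3+e_j$.

Call a marked pair $(b,j)$ \emph{bad} if none of the first $N/4$ arrivals of class $j$ in $b$ is a resident. These arrivals have load $2^{-j-2}$. So there are at most $2^{j+2}e_j$ bad pairs for class $j$, and at most $4Z$ in total.

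Consider a complete cycle whose marked pairs $(b_0,0),\dots,(b_{L-1},L-1)$ include no bad one. Then $b_j$ has type $j$ and holds a resident at the end of the cycle. The $L$ channels are therefore distinct and in use at that moment. By the bound on the waste, their total load is at least $3/4$. Since $b_j$ has received exactly $N/4$ arrivals of class $j$ so far, the residents present have load at most $\sum_j2^{-j-2}<1/2$. Hence these channels hold non-residents of load at least $1/4$.

Each of these clients either is moved out of its channel later in the arrival phase, or stays to the end of the phase and takes up part of the channel's deficit. Different cycles without a bad pair involve different channels, because a channel has only one type. Thus no move and no deficit is charged twice, and
\[
(T-4Z)/4\le\mu_0+2\sum_je_j\le3Z.
\]
This gives $T\le16Z$.
\qed\end{proof}

Since $Z\ge1$, Lemma~\ref{lem:cycles} gives $V_j\le17Z+2e_j$. Summing with weights $1$ and with weights $2^j$, we obtain
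\[
N\le1+\sum_jV_j\le19LZ\qquad\text{and}\qquad n/N\le18\cdot2^LZ.
\]
By the first inequality and the choice of $N$, we have $5L2^L\log N\le Z/6$. Lemma~\ref{lem:excess} and the second inequality then give $R-n\ge NZ/6\ge2^{-L}n/108$. The block has $2n$ rounds, and the theorem follows.
\qed\end{proof}

With $k$ spare channels the total waste is below $k+1$, so we may take $L=k+2$. Together with dedicated channels, this gives the following.

\begin{corollary}
\label{cor:powers}
Let $k\ge0$ be an integer, and consider inputs whose laxities are powers of $2$ with $w_{\max}/w_{\min}\le2^{k+1}$. With $k$ spare channels, every algorithm has rate at least $1/2+2^{-k-10}$. With $k+1$ spare channels, rate $1/2$ is achievable.
\end{corollary}

\section{Lower Bound for Arbitrary Laxities}
\label{arbitrary}

A channel that mixes different prime laxities cannot be full. With bounded waste and large load, almost all channels must therefore hold a single laxity. If many primes are active at once, each arrives and departs slowly, while channels have to be filled and emptied quickly. We show that this costs half a move per arrival and one and a half moves per departure.

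\begin{theorem}
\label{thm:primes}
For $0<\eps<1$ and $\kappa\ge2$, there is a block that forces rate $1-\eps$ whenever the total waste is at most $\kappa$. Its laxities are $O(\kappa\log\kappa)$ and lie within a factor $2$ of each other, and its load is $O(\kappa^4\log^3\kappa)$. The hidden constants depend only on $\eps$.
\end{theorem}

\begin{proof}
Let $\tau=\eps/11$ and $J=\lceil\kappa/\tau^3\rceil$. By the prime number theorem, there is an integer $W=O(\kappa\log\kappa)$ with $W\ge2/\tau$ such that $[(1-\tau)W,W]$ contains $J$ primes. These $J$ primes are the laxities. The first lemma quantifies the familiar fact that coprime periods collide.

\begin{lemma}
\label{lem:mixed}
A channel that holds two different prime laxities, and no laxity above $W$, has waste at least $W^{-3}$.
\end{lemma}
\begin{proof}
Fix a schedule for the channel. Call a gap between consecutive transmissions of a client \emph{short} if it is smaller than the laxity. A client with no short gap inside an interval occupies a whole residue class modulo its laxity there. By the Chinese remainder theorem, two clients with different prime laxities cannot both do so in an interval of $W^2$ slots. Thus $t$ slots contain at least $t/W^2-1$ short gaps. A client of laxity $w$ with $s$ short gaps transmits at least $(t+s)/w-O(1)$ times in them. If the channel has load $h$, summing gives $t\ge ht+t/W^3-O(1)$. Let $t\to\infty$.
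\qed\end{proof}

Call a channel \defn{clean} if it holds a single laxity and has load at least $1-\tau$. By Lemma~\ref{lem:mixed}, at most $M=\kappa W^3$ channels in use are not clean. A \defn{portion} of a prime $p$ is a set of $\lfloor\tau p\rfloor$ clients of laxity $p$. Its load lies in $[\tau/2,\tau]$.

The block consists of batches. In an \emph{arrival batch}, one portion of every prime arrives. These batches stop when the load first reaches a value $H\ge M/\tau$. Thus $\kappa\le M\le\tau H$ and $H=O(\kappa W^3)$.

At the start of a \emph{departure batch}, the adversary selects, for every prime that has a clean channel, one portion in one such channel. The selected clients then depart. These batches continue while at least $\tau J$ primes have a clean channel. Each prime has load at most $2H/J$, so the load left afterwards is at most $M+2\tau H\le3\tau H$. The remaining clients depart in any order.

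Every batch has load at least $\tau^2J/2\ge\kappa/(2\tau)$. Hence there are at most $2\tau H/\kappa$ batches of each kind.

We compare the assignments before and after a batch. A channel is \emph{opened} if it is in use only after, \emph{closed} if it is in use only before, and \emph{kept} if it is in use at both times. Let $n^+$ and $n^-$ be the numbers of opened and closed channels. A \emph{mover} is a client that is active at both times, in different channels. Let $\inn_b$ and $\out_b$ be the loads of the movers entering and leaving channel $b$. Then $X=\sum_b\inn_b=\sum_b\out_b$ is at most the moved load of the batch. Let $\omega_b$ be the waste of $b$ before the batch. A \defn{top} laxity of a channel is one with the largest load in it. We write $m_b$ and $m'_b$ for this largest load before and after the batch.

\begin{lemma}
\label{lem:arrivals}
The moved load in the arrival batches is at least $(1/2-3\tau)H$.
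\end{lemma}
\begin{proof}
Let $\Phi=\sum_bm_b$, summed over the channels in use. The new clients of any one laxity have load at most $\tau$, so
\[
X\ge\sum_{b\text{ opened}}m'_b-\tau n^+.
\]
A kept channel has room for load at most $\out_b+\omega_b$ of movers and new clients, so $m'_b-m_b\le\out_b+\omega_b$. A closed channel has $\out_b=1-\omega_b$. Hence also
\[
X\ge\sum_{b\text{ kept}}(m'_b-m_b)+n^--\kappa.
\]
Adding the two gives $2X\ge\Delta\Phi-\tau(n^+-n^-)-\kappa$. Over all arrival batches, $\Phi$ grows from $0$ to at least $H-M\ge(1-\tau)H$. The values $n^+-n^-$ add up to at most $H+\kappa\le2H$, and the terms $\kappa$ to at most $2\tau H$. So twice the moved load is at least $(1-5\tau)H$.
\qed\end{proof}

\begin{lemma}
\label{lem:departures}
The moved load in the departure batches is at least $(3/2-16\tau)H$.
\end{lemma}
\begin{proof}
Let $u=1-2\tau$ and $\Psi=\sum_b|m_b-u|$, summed over the channels in use. Fix a batch, and let $\Delta_b$ be the change in the contribution of $b$ to $\Psi$. Form a set $Q$ by choosing one top laxity of each closed channel. Let $y_b$ be the net load that movers with laxities in $Q$ bring into $b$. Then $\sum_by_b=0$, so $\Delta\Psi=\sum_b(\Delta_b+y_b)$.

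Let $d_b\le\tau$ be the load selected in $b$, and let $d_b^Q$ be the part of it with laxity in $Q$. Note that $\sum_bd_b^Q\le\tau n^-$. We claim that
\begin{equation}
\label{eq:cases}
\Delta_b+y_b\le
\begin{cases}
2&\text{if $b$ is opened,}\\
\tau-u&\text{if $b$ is closed,}\\
2\out_b+2\omega_b+d_b^Q&\text{if $b$ is kept.}
\end{cases}
\end{equation}
The first case is immediate. In the second, $\Delta_b=-|m_b-u|\le m_b-u$ and $y_b\le-(m_b-d_b)$.

For a kept channel, put $m^\circ=m_b-d_b$. If $d_b>0$ then $b$ was clean and $m^\circ\ge u$. So in every case $m^\circ$ is the largest load of a laxity among the unselected clients of $b$, and
\[
\Delta_b\le|m'_b-m^\circ|-d_b,\qquad y_b\le\inn_b\le\out_b+\omega_b+d_b.
\]
It therefore suffices to show that
\begin{equation}
\label{eq:kept}
|m'_b-m^\circ|+y_b\le\inn_b+\out_b+\omega_b+d_b^Q.
\end{equation}
If $m'_b\le m^\circ$, this holds because $m^\circ-m'_b\le\out_b$. Otherwise let $p$ be a top laxity of $b$ after the batch. Movers of laxity $p$ and load at least $m'_b-m^\circ$ have entered $b$. There are three possibilities.
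\begin{enumerate}
\item If $p\notin Q$, then $m'_b-m^\circ+y_b\le\inn_b$.
\item If $p\in Q$ and $d_b=d_b^Q$, then $m'_b-m^\circ\le\inn_b\le\out_b+\omega_b+d_b^Q$.
\item If $p\in Q$ and $d_b\ne d_b^Q$, then $b$ was clean with a laxity other than $p$. The unselected load of that laxity in $b$ fell from $m^\circ\ge u$ to at most $1-m'_b\le1-u$. As $u\ge2/3$, we get $\out_b\ge2u-1\ge1-u\ge m'_b-m^\circ$.
\end{enumerate}
Each implies~\eqref{eq:kept}, which proves~\eqref{eq:cases}.

Summing~\eqref{eq:cases} over all channels yields
\[
\sum_{b\text{ kept}}\out_b\ge\Delta\Psi/2+(1/2-2\tau)n^--n^+-\kappa.
\]
The closed channels add at least $(1-\tau)n^--\kappa$ to $X$. Since $3/2-3\tau\ge1$, we obtain
\[
X\ge\Delta\Psi/2+(3/2-3\tau)(n^--n^+)-2\kappa.
\]
Now sum over the departure batches. The number of channels falls by at least $H-3\tau H-\kappa\ge(1-4\tau)H$. A clean channel contributes at most $2\tau$ to $\Psi$, so $\Psi$ starts at no more than $4\tau H+M\le5\tau H$, and it is never negative. The terms $2\kappa$ add up to at most $4\tau H$. The lemma follows.
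\qed\end{proof}

By the last two lemmas, the block has at least $(1-\tau)W(2-19\tau)H$ reallocations. It has at most $2WH$ rounds, so it forces rate $1-11\tau=1-\eps$.
\qed\end{proof}

\begin{corollary}
\label{cor:primes}
An algorithm for arbitrary laxities has rate at least $1$ if $B_r-\OPT_r$ is always polylogarithmic in the number of active clients, or always $O(1+H_r^\alpha)$ for a fixed $\alpha<1/4$, or always $O(w_{\max}^\alpha)$ for a fixed $\alpha<1$.
\end{corollary}
\begin{proof}
When all laxities are within a factor $2$, we have $\OPT_r\le H_r+2$. To see this, sort the clients by laxity, and repeatedly give a round-robin channel to the next $w$ clients, where $w$ is the smallest laxity left. A channel other than the last, with laxities from $w$ to $w'$, has waste at most $1-w/w'\le\ln(w'/w)$. These terms add up to at most $\ln2$.

Fix $\eps$. On the block of Theorem~\ref{thm:primes}, each of the three bounds is $o(\kappa)$. So for large $\kappa$ the total waste is at most $\kappa$, and the rate is at least $1-\eps$.
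\qed\end{proof}

\section{The Objective Function}
\label{objective}

A guarantee $(v,K)$ does not directly give an additive bound on the waste, because an algorithm that has made few reallocations may use more channels. The adversary deals with this by first driving $R_r/r$ as high as it can.

\begin{theorem}
\label{thm:objective}
For all integers $K\ge2$,
\[
\frac32+\Omega\Bigl(\frac{2^{-K}}{K^3}\Bigr)\le v_2(K)\le\frac32+\frac1{2^{K-1}-1}.
\]
For all sufficiently large integers $K$,
\[
\frac32+\Omega\Bigl(\frac1{(K\log K)^3}\Bigr)\le v_{\mathrm{all}}(K)\le\frac32+O\Bigl(\frac{\log K}K\Bigr).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:chained}. Take $L=K-1$ for the first, and take $L=\lceil\log K\rceil$ and $q=\lfloor(K-2)/(L+2)\rfloor$ for the second.

For the lower bounds, fix one of the two classes of inputs and an algorithm with guarantee $(v,K)$ on it. Let $c^*$ be the limit superior, as $r\to\infty$ through even values, of the supremum of $R_r/r$ over inputs that leave the system empty after round $r$. The guarantee implies $c^*\le v+K$. Put $\rho=v-c^*$.

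\begin{lemma}
\label{lem:repeat}
Let $\eta>0$. If a block with laxities from the class forces rate $c$ under the condition $B_r\le(\rho+\eta)\lceil H_r\rceil+K$, then $c\le c^*$.
\end{lemma}
\begin{proof}
Suppose that $c>c^*$. Take an input that ends with an empty system and has $R_r\ge(c^*-\eta/2)r$. If $r$ is large enough compared with the maximum length of the block, the amortized number of reallocations stays at least $c^*-\eta$ while the block is played next. The guarantee then implies the condition. So the block has at least $c$ reallocations per round, and $R_r\ge(c^*-\eta/2)r$ holds again at its end. Repeating it indefinitely gives $c^*\ge c$, a contradiction.
\qed\end{proof}

First, $\rho\ge1$. Otherwise we could choose $\rho+\eta<1$. A block of large enough load would then always violate the condition, and so force every rate vacuously.

Second, $c^*\ge1/(2\rho)$. Let $N$ be a large power of $4$. Let $N^2$ clients of laxity $N$ arrive, and then remove them one by one, always from a fullest channel. Under the condition, and while the load exceeds $\sqrt N$, every departure leaves load at least $1/(\rho+\eta)-o(1)$ in its channel. By Lemma~\ref{lem:potential}, this block forces rate $1/(2(\rho+\eta))-o(1)$. Apply Lemma~\ref{lem:repeat}, and let $N\to\infty$ and then $\eta\to0$.

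Write $v=3/2+\eps$. We now have $v\ge\rho+1/(2\rho)\ge1+\rho/2$. Therefore
\[
1\le\rho\le1+2\eps\qquad\text{and}\qquad c^*\le1/2+\eps.
\]
In a block whose load is at most an integer $N$, the condition of Lemma~\ref{lem:repeat} thus bounds the total waste by $K+1+(2\eps+\eta)N$.

For powers of $2$, take $L=K+2$ and the $N$ of Theorem~\ref{thm:powers}. If $\eps<1/(8N)$, then for small $\eta$ the waste is at most $L-3/4$. Lemma~\ref{lem:repeat} gives $c^*\ge1/2+2^{-L-8}>1/2+\eps$, which is impossible. Hence $\eps\ge1/(8N)=\Omega(2^{-K}/K^3)$.

For arbitrary laxities, take the block of Theorem~\ref{thm:primes} that forces rate $3/4$ with $\kappa=2K+1$. Its load is at most an integer $N=O(K^4\log^3K)$. If $\eps<K/(2N)$, then for small $\eta$ the waste is at most $\kappa$, so $c^*\ge3/4$ and $\eps\ge1/4$. Hence $\eps\ge\min\{1/4,K/(2N)\}=\Omega((K\log K)^{-3})$.
\qed\end{proof}

\end{document}
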